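# On the Distance Metrics for Which the Nearest Neighbor Is Meaningful

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fractional distance metrics are often recommended for high dimensional data because they give more contrast than norms. What applications rely on, however, is that the neighbors of a query belong to its class. For every norm, Stone's theorem guarantees this in large noiseless databases, whatever the distribution. We show that the guarantee is reversed for fractional metrics. In every dimension $d\ge2$ there is a noiseless problem on which the nearest neighbor accuracy tends to 1 under every norm and to 0 under every $L_f$ with $f<1$. This is one case of a zero-one law for all translation invariant distances. We give an explicit necessary and sufficient condition for a monotone quasi-norm to lie on the good side of this law, and we find the threshold for additive distances with a regular concave profile. We also show that on $b$-bit data, the largest number of records which can share one nearest neighbor under $L_f$ has order $(\log b)^{d-1}$.

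## 1 Introduction

Similarity search, clustering and classification all begin with the choice of a distance. Beyer et al. [3] showed that in high dimension the nearest and farthest records are often almost equally far from the query. Aggarwal, Hinneburg and Keim [1] then asked which distance is the most meaningful. They found that the contrast of the $L_k$ metric improves as $k$ decreases, and they proposed the fractional metrics $L_f$ with $0<f<1$. Their main experimental test was the *class variable accuracy*: how often the neighbors of a query share its class.

Later work has mostly examined the contrast. Fractional distances also concentrate [8], in many cases uniformly in $f$ [17], and experiments give no consistent ranking of the norm parameters [11]. These results suggest that fractional metrics help less than was hoped. They do not say whether such metrics retain the basic guarantee of nearest neighbor methods, that enough data gives the right answer. For norms, this guarantee is the content of the theorems of Cover and Hart [5] and Stone [16]. Hatko [9] extended it to certain Lipschitz distances and discussed the limitations of Stone's argument for quasi-norms. To our knowledge, the fractional case has remained undecided.

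There is also an abstract theory. In a complete separable metric space, the nearest neighbor classifier is universally consistent exactly when the space is sigma-finite dimensional in the sense of Nagata. Sufficiency comes from Preiss [15], Assouad and Quentin de Gromard [2], and Cérou and Guyader [4]. Necessity was proved recently by Pestov [13]. For a prescribed sequence of neighbor counts, he constructs a problem whose error does not tend to zero. To apply this theory, one must decide whether a given distance has a Besicovitch covering property. Morse [12] proved such a property for Lipschitz quasi-norms. Le Donne and Rigot [10] showed that corners of the unit ball can destroy it in the Heisenberg group, and that it can be lost in products of metric spaces.

In this paper, we determine which distances pass the accuracy test of [1] for every distribution.

- Every translation invariant distance either has accuracy tending to 1 on all noiseless problems, or has accuracy tending to **0** on one of them. That one problem defeats all neighbor counts $l=o(N)$ for databases of size $N$, even when $l$ is chosen after seeing the data.
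- All fractional metrics are of the second kind, already in the plane, and a single problem defeats all of them.
- A monotone quasi-norm is of the first kind exactly when it trades exact matches against other attributes at a bounded rate. This condition is strictly weaker than Morse's. For regular concave additive distances we obtain a sharp logarithmic threshold.

Section 2 proves the zero-one law. Section 3 treats fractional metrics, including the effect of finite precision. Section 4 contains the two classifications, and Section 5 concludes.

## 2 Behavior of the Nearest Neighbor for General Distances

Throughout, $d\ge2$. A *distance* is a continuous even function $D:\mathbb R^d\to[0,\infty)$ such that $D(0)=0$ and $\inf\{D(z):\|z\|_\infty\ge t\}>0$ for every $t>0$. The distance between $x$ and $y$ is $D(x-y)$. No triangle inequality is assumed. Ties are broken by independent uniform variables attached to the records. Table 1 lists the remaining notation.

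**Table 1.** Notation

| Notation | Definition |
|---|---|
| $\mu$ | A Borel probability distribution on $\mathbb R^d$ |
| $X_1,\dots,X_N$ and $X$ | The database and the query, drawn independently from $\mu$ |
| $X_{(i)}$ | The $i$th nearest record to $X$ |
| $\chi$ | A Borel class label $\mathbb R^d\to\{0,1\}$ |
| $Acc_{N,l}$ | The expected fraction of $X_{(1)},\dots,X_{(l)}$ with label $\chi(X)$, given the database |
| Star | A finite set $S\subset\mathbb R^d\setminus\{0\}$ with $D(x-y)>D(x)$ for all distinct $x,y\in S$ |
| $H(D)$ | The hub number: the limit, as $\rho\downarrow0$, of the supremum of the sizes of stars in $(-\rho,\rho)^d$ |
| $\mathbf 1_I$ | The indicator vector of $I\subseteq\{1,\dots,d\}$ |

In the database $S\cup\{0\}$, the origin is the unique nearest neighbor of every point of the star $S$. We call $D$ **meaningful** if $E[Acc_{N,l}]\to1$ for all $\mu$, all $\chi$ and all $l=l_N=o(N)$.

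**Theorem 1 (adapted from [2], [4], [6], [15]).** *If $H(D)<\infty$, then for every $\mu$, every Borel $\eta:\mathbb R^d\to[0,1]$ and every $l=o(N)$,*
$$E\Big[\frac1l\sum_{i=1}^l|\eta(X_{(i)})-\eta(X)|\Big]\to0 .$$

*Proof.* The argument is known. Since $D$ need not be a metric, we give it in the Appendix. ∎

For a norm, the directions $x/\|x\|$ of the points of a star are more than 1 apart, so $H(D)\le3^d$ by a volume comparison. Thus every norm is meaningful.

We next show that an infinite hub number gives the opposite extreme. For a query $x$, define the *rank* of a record as the probability that a fresh record precedes it in the order of distance from $x$, with ties broken as above. The rank of a random record $Y$ is uniform on $[0,1]$. Put
$$p(x,\alpha)=\frac1\alpha P[\,Y\text{ has rank}<\alpha\text{ and }\chi(Y)=\chi(x)\,],\qquad p(\alpha)=E[p(X,\alpha)].$$

The idea of nesting bad configurations goes back to Preiss [14], [15], and is also used in [13]. We add two devices. The masses are spread over many orders of magnitude, so that no database size is favorable. The label is a parity, so that points inside the hubs are misclassified as well.

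**Lemma 1.** *If $H(D)=\infty$, there are a compactly supported $\mu$ and a label $\chi$ such that $p(\alpha)\to0$ as $\alpha\to0$.*

*Proof.* We build a tree of closed cubes, each with a mass and a positive integer *type*. The root is $[0,1]^d$, with level 0, mass 1 and type 1. A cube of type $n$ has the following children.

- For each $t=1,\dots,2^n$ there is a group of $8^{nt}$ *satellites*. Each has type $n+1$ and receives the fraction $(1-2^{-n})2^{-n}8^{-nt}$ of the parent's mass. Let $w_n$ be the smallest of these fractions.
- There is one *hub*, which receives the fraction $2^{-n}$. Its type is an integer $n^*>n$ with $2^{1-n^*}\le w_n$.

To place the children in a parent $z+[-s,s]^d$, take a star $S$ with one point for each satellite. Since $H(D)=\infty$, we may require $\|x\|_\infty<s/2$ and $D(x)<\inf\{D(v):\|v\|_\infty\ge s/2\}$ for all $x\in S$. Center the hub at $z$ and the satellites at the points of $z+S$. By continuity, sufficiently small children are disjoint, lie in $z+[-s/2,s/2]^d$, and have the following property.

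> $(*)$ From any point of a satellite, every point of the hub is strictly closer than every point of another satellite, and strictly closer than every point outside the parent.

The masses define a distribution $\mu$. Types increase along each branch. Therefore a random point of a cube of type $n$ lies in a hub strictly below that cube with probability at most $\sum_{i\ge n}2^{-i}=2^{1-n}$. In particular, almost every $x$ lies in finitely many hubs. Let $\chi(x)$ be the parity of their number, and put $\chi=0$ on the exceptional null set.

Let $T_0\supset T_1\supset\cdots$ be the cubes containing $X$, with masses $m_j$ and types $n_j\ge j+1$. Fix $J$, and let $\alpha$ be at most the mass of every hub of level $J+1$. We discard two events.

The first is that some $T_j$ with $j>J$ is a hub. Its probability is at most $2^{-J}$.

The second is that, for some $j\ge J$, the cube $T_{j+1}$ is a satellite and
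$$2^{-n_j}\alpha<m_{j+1}<2^{n_j+1}\alpha. \tag{1}$$
Since $2^{2n+1}\le8^n$, at most one group of satellites of $T_j$ satisfies (1). That group has conditional probability at most $2^{-n_j}$. Summing over $j\ge J$, the second event also has probability at most $2^{-J}$.

Suppose that neither event occurs. Let $j\ge J$ be the last index with $\alpha\le2^{-n_j}m_j$. As $n_{j+1}=n_j+1$, the right inequality in (1) holds. The left one must therefore fail, which gives
$$m_{j+1}\le2^{-n_j}\alpha .$$
The hub $T'$ among the children of $T_j$ has mass $2^{-n_j}m_j\ge\alpha$. By $(*)$, all records of rank less than $\alpha$ lie in $T_{j+1}\cup T'$. A point of $T'$ has the label opposite to that of $X$ unless it lies in a further hub. These exceptions have mass at most
$$2^{1-n_j^*}\mu(T')\le w_{n_j}m_j\le m_{j+1}.$$
Hence $p(X,\alpha)\le2m_{j+1}/\alpha\le2^{-J}$. Including the discarded events, $p(\alpha)\le3\cdot2^{-J}$ for all small $\alpha$. ∎

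**Theorem 2.** *If $H(D)=\infty$, there are $\mu$ and $\chi$ such that, for every sequence $l_N=o(N)$,*
$$E\Big[\max_{1\le l\le l_N}Acc_{N,l}\Big]\to0 .$$

*Proof.* Take $\mu$ and $\chi$ from Lemma 1. If $2^{r-1}<l\le2^r$, then $Acc_{N,l}\le2Acc_{N,2^r}$. It therefore suffices to consider the powers $2^r<2l_N$.

Fix $A\ge2$. Put $\alpha_r=A2^r/N$ and $\bar p=\sup\{p(\alpha):\alpha\le2Al_N/N\}$, so that $\bar p\to0$. For a query $x$, let $K$ count the records of rank less than $\alpha_r$, and let $K'$ count those among them with label $\chi(x)$. These are binomial variables with means $A2^r$ and $A2^rp(x,\alpha_r)$. If $K\ge2^r$, at most $K'$ of the $2^r$ nearest records have label $\chi(x)$. Consequently
$$Acc_{N,2^r}\le A\bar p+\int\Big(\mathbf 1[K<2^r]+2^{-r}\,|K'-EK'|\Big)\,d\mu(x).$$
By the Chebyshev and Cauchy–Schwarz inequalities, the integral has expectation at most $4/(A2^r)+2^{-r/2}\sqrt{A\bar p}$. Summing these errors over $r\ge0$ gives
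$$E\big[\max_r Acc_{N,2^r}\big]\le A\bar p+8/A+4\sqrt{A\bar p}.$$
Let $N\to\infty$ and then $A\to\infty$. ∎

**Corollary 1.** *For any distance $D$, the following are equivalent. In (c) and (d) the labels may be noisy.*

*(a) $H(D)<\infty$.*

*(b) $D$ is meaningful.*

*(c) For every distribution, the error of the majority vote of $l$ neighbors tends to the Bayes error when $l\to\infty$ and $l/N\to0$.*

*(d) For every distribution, the error of the single nearest neighbor is asymptotically at most twice the Bayes error.*

*Proof.* Assume (a). Theorem 1 with $\eta=\chi$ gives (b). Now let $\eta(x)$ be the conditional probability of label 1. The average label of $l$ neighbors has conditional variance at most $1/(4l)$. By Theorem 1 it converges to $\eta(X)$ in $L^1$, which gives (c). For $l=1$, the error tends to $2E[\eta(1-\eta)]\le2E[\min(\eta,1-\eta)]$, which gives (d).

If (a) fails, the problem of Theorem 2 has Bayes error 0. A majority vote on it is correct with probability at most $2E[Acc_{N,l}]\to0$. Thus (b), (c) and (d) all fail. ∎

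The worst case limiting accuracy of a distance is therefore either 1 or 0. To find out which, it is enough to study finite stars.

## 3 Fractional Distance Metrics

Only the order of the distances matters, so we represent $L_f$ by $D_f(z)=\sum_m|z_m|^f$, where $0<f<1$.

For $f=1/2$, the points $(9,9)$, $(100,1)$ and $(10000,0)$ form a star, although they lie in a sector of $45^\circ$. Reducing a large difference saves very little, whereas disturbing an almost exact match costs a great deal. The next lemma repeats this effect in all the attributes.

**Lemma 2.** *Let $R$ be an integer with $R\ge4/(1-f)$ and $2^{fR}>2d/f$. For every $n\ge1$, $D_f$ has a star of $n^{d-1}$ points whose coordinates are integers between 1 and $2^{3R^{dn}}$. The star depends only on $R$, $n$ and $d$.*

*Proof.* For $i=(i_1,\dots,i_{d-1})\in\{1,\dots,n\}^{d-1}$, put $i_d=n$ and define
$$G_m(i)=R^{(d-m)n+i_m},\qquad P_m(i)=\sum_{r<m}G_r(i),\qquad x^i_m=2^{P_m(i)}4^{\,n-i_m}\quad(1\le m\le d).$$
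Note that $G_m(i)\ge R\,G_{m+1}(i)$, and that $G_m(i)\ge R^{n+1}\ge R+2n$ for $m<d$. The bound on the coordinates follows.

Let $i$ and $j$ first differ in position $m$, with $i_m>j_m$. Write $x=x^i$, $y=x^j$, $P=P_m(i)=P_m(j)$ and $G=G_m(j)$. Then
$$y_r\le2^{P+3G}\ \text{ for all }r,\qquad x_r\ge2^{P+RG}\ \text{ for }r>m. \tag{2}$$
We estimate $\Delta_r=|x_r-y_r|^f-x_r^f$ in three ranges.

- For $r=m$, we have $y_m\ge4x_m$ and $y_m\ge2^P$. Hence $\Delta_m\ge\big((3/4)^f-(1/4)^f\big)y_m^f\ge(f/2)2^{fP}$.
- For $r<m$, we have $x_r=y_r\le2^{P-R}$. Hence $\Delta_r\ge-2^{fP-fR}$.
- For $r>m$, (2) gives $y_r\le x_r$ and $\Delta_r\ge-y_rx_r^{f-1}\ge-2^{fP+(3-(1-f)R)G}\ge-2^{fP-fR}$.

It follows that $D_f(x-y)-D_f(x)\ge2^{fP}(f/2-d\,2^{-fR})>0$. By (2), we also have $D_f(x)/D_f(y)\ge2^{f(R-3)G}/d\ge1$. Thus $D_f(x-y)$ exceeds both $D_f(x)$ and $D_f(y)$. ∎

**Theorem 3.** *For every $d\ge2$, there are a distribution $\mu$ on $[0,1]^d$ and a label $\chi$ such that, for every sequence $l_N=o(N)$:*

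*(i) under every norm, $E[Acc_{N,l_N}]\to1$;*

*(ii) under every $L_f$ with $0<f<1$, $E[\max_{l\le l_N}Acc_{N,l}]\to0$.*

*Proof.* Part (i) holds for all $\mu$ and $\chi$ by Theorem 1. For (ii), carry out the construction of Lemma 1. Inside a cube of level $j$, use a scaled subset of the star of Lemma 2, with $R$ large enough for all $f\in[\frac1{j+2},1-\frac1{j+2}]$. This interval is compact and $D_f(z)$ is jointly continuous, so the children can be chosen to satisfy $(*)$ for all these $f$ at once.

For each fixed $f$, property $(*)$ then holds at all sufficiently deep levels. The estimate in Lemma 1 uses $(*)$ only at levels $j\ge J$, so $p(\alpha)\to0$. The proof of Theorem 2 now applies. ∎

Reweighting or rotating the attributes does not make $L_f$ meaningful, because an invertible linear map preserves the hub number. An infinite hub number also passes from a subspace to the whole space. Hence the Schatten $f$-quasi-norms and the fractional group quasi-norms are not meaningful either.

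The failure cannot occur for the uniform data studied in [1], or for any distribution with a density. For such data, Lebesgue's differentiation theorem applies to the balls of $L_f$, and the conclusion of Theorem 1 follows as in the Appendix. However, uniformity of all the proper marginals is not enough.

**Theorem 4.** *For every $d\ge2$ and $f<1$, there are a distribution on $[0,1]^d$ in which any $d-1$ attributes are independent and uniform, and a label, such that $\liminf_N E[Acc_{N,1}]=0$ under $L_f$.*

The proof is in the Appendix.

The stars of Lemma 2 use a very wide range of scales. We now show that this is unavoidable. The next two lemmas are stated in the generality needed for Section 4.

**Lemma 3.** *Let $\theta>0$ and $\Lambda\ge2$. Let $S$ be a finite set of nonzero vectors with $\|x-y\|_\infty>\theta\|x\|_\infty$ for all distinct $x,y\in S$. After reflecting and relabeling the coordinates, $S$ contains nonnegative vectors $x^1,\dots,x^q$, with $q\ge|S|/C(d,\theta,\Lambda)$, such that*
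$$a_i:=x^i_1=\|x^i\|_\infty,\qquad a_{i+1}\le a_i/\Lambda .$$

*Proof.* At the cost of a factor $d2^d$, fix the orthant and the position of the largest coordinate. Each shell $\Lambda^s\le\|x\|_\infty<\Lambda^{s+1}$ contains at most $(\Lambda/\theta+1)^d$ of the remaining points. Choose the parity of $s$ with more occupied shells, and keep one point from each of those shells. ∎

A *profile* is a continuous, strictly increasing, concave function $\varphi$ on $[0,\infty)$ which is $C^1$ on $(0,\infty)$ and has $\varphi(0)=0$. It defines the distance $D_\varphi(z)=\sum_m\varphi(|z_m|)$. Its *local norm parameter* is
$$k(t)=t\varphi'(t)/\varphi(t)\in(0,1].$$
For $L_f$ we have $k(t)=f$. Writing $\psi(t)=\varphi(t)/t$, we have
$$\ln\frac{\psi(s)}{\psi(a)}=\int_s^a(1-k(t))\frac{dt}t\qquad(0<s\le a). \tag{3}$$

**Lemma 4.** *Suppose that $k(t)\ge\kappa>0$ on $(0,\rho)$, and let $S\subset(-\rho,\rho)^d$ be a nonempty star of $D_\varphi$. Then $S$ has points with sup norms $a_1>\dots>a_n$, where $|S|\le C(d,\kappa)\,n^{d-1}$, such that the numbers $v_i=\ln(a_i/a_n)$ satisfy*
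$$v_i\ge(n-i)\ln2,\qquad v_{i+1}\le\ln\frac d\kappa+\int_{a_n}^{a_i}(1-k(t))\frac{dt}t. \tag{4}$$

*Proof.* We have $\varphi(\theta t)\le\theta^\kappa\varphi(t)$ for $\theta\le1$ and $t<\rho$. Therefore $S$ satisfies the hypothesis of Lemma 3 with $\theta=d^{-1/\kappa}$. Apply that lemma with $\Lambda=2$. For $i<j$, concavity gives
$$0<D_\varphi(x^i-x^j)-D_\varphi(x^i)\le-a_j\varphi'(a_i)+\sum_{m\ge2:\ x^j_m>x^i_m}\varphi(x^j_m).$$
Thus some $m\ge2$ satisfies
$$x^j_m>x^i_m\quad\text{and}\quad d\,\varphi(x^j_m)>a_j\varphi'(a_i). \tag{5}$$
Color the pair $(i,j)$ with such an $m$.

We now use the pigeonhole argument behind the Erdős–Szekeres theorem [7]. For each index $i$ and each color, record the number of vertices in the longest increasing path of that color ending at $i$. If $(i,j)$ has color $m$, then entry $m$ is larger for $j$ than for $i$. These lists are therefore distinct. Hence $q\le n^{d-1}$, where $n$ is the largest number of vertices in a monochromatic increasing path.

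Renumber the points of such a path as $1,\dots,n$. Its coordinate $m$ increases, and so never exceeds $a_n$. By (5),
$$d\,a_n\psi(a_n)>a_{i+1}\varphi'(a_i)\ge\kappa\,a_{i+1}\psi(a_i).$$
Together with (3), this gives the second inequality in (4). The first follows from $a_{i+1}\le a_i/2$. ∎

**Theorem 5.** *Fix $d\ge2$ and $0<f<1$. Let $H_b$ be the largest number of records of a database in $\{0,1,\dots,2^b\}^d$ which have the same record as their unique nearest neighbor under $L_f$. There are constants $c,C>0$, depending only on $d$ and $f$, such that for all $b\ge2$,*
$$c\,(\log b)^{d-1}\le H_b\le C\,(\log b)^{d-1}.$$

*Proof.* For the lower bound we may assume that $b$ is large. Use Lemma 2 with $n=\lfloor\log(b/3)/(d\log R)\rfloor$, and add the origin to the star.

For the upper bound, translate the common neighbor to the origin. We obtain a star with sup norms in $[1,2^b]$. In Lemma 4 we then have $v_1\le b$ and $v_{i+1}\le\ln(d/f)+(1-f)v_i$. Therefore
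$$(n-i)\ln2\le v_i\le(1-f)^{i-1}b+f^{-1}\ln(d/f)\qquad(i\le n).$$
The right side is bounded once $i$ exceeds a constant multiple of $\log b$. Hence $n=O(\log b)$. ∎

For a norm, the corresponding number is at most $3^d$ at any precision. For a fractional metric it is unbounded, but it grows slowly with the word length.

## 4 Classification Results

We now identify the feature of $L_f$ that causes the failure. A distance is a *monotone quasi-norm* if $D(tz)=tD(z)$ for $t\ge0$, and $D(x)\le D(y)$ whenever $|x_m|\le|y_m|$ for all $m$. This class contains all weighted $L_k$ distances with $0<k\le\infty$, together with their mixed, Lorentz and Orlicz variants.

We say that $D$ has a **bounded exchange rate** if there is $\Lambda\ge2$ such that
$$D(u+\mathbf 1_{I^c})\le D(u+\Lambda\mathbf 1_I) \tag{6}$$
for every nonempty $I\subseteq\{1,\dots,d\}$ and every $u\ge0$ which vanishes outside $I$. In words, spoiling the exact matches by one unit costs no more than enlarging all the other differences by $\Lambda$ units.

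**Theorem 6.** *A monotone quasi-norm is meaningful if and only if it has a bounded exchange rate. If it does not, the conclusion of Theorem 2 holds for it.*

*Proof.* By Theorem 2 and Corollary 1, it suffices to show that (6) is equivalent to $H(D)<\infty$.

Suppose first that (6) fails for every $\Lambda$. Then it fails with one fixed set $I$ for arbitrarily large $\Lambda$. We show that any star $S$ in the open positive orthant can be enlarged within that orthant.

Scale $S$ so that all its coordinates are at least 2. Choose $\Lambda$ and $u$ violating (6), with $\Lambda$ larger than all these coordinates and with $\Lambda D(\mathbf 1_I)\ge\max_S D$. Put
$$x=u+\Lambda\mathbf 1_I+\delta\mathbf 1_{I^c},$$
where $0<\delta<1$ is so small that $D(x)<D(u+\mathbf 1_{I^c})$. For $y\in S$, we have $|x_m-y_m|\ge u_m$ on $I$ and $|x_m-y_m|\ge1$ outside $I$. Hence
$$D(x-y)\ge D(u+\mathbf 1_{I^c})>D(x)\ge\Lambda D(\mathbf 1_I)\ge D(y).$$
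Thus $S\cup\{x\}$ is a larger star. Starting from a single point and rescaling at the end, we obtain $H(D)=\infty$.

Conversely, suppose that (6) holds and that arbitrarily large stars exist. By homogeneity, $D$ is bounded above and below by positive multiples of the sup norm, so Lemma 3 applies with the $\Lambda$ of (6). Next, apply the monotone subsequence theorem [7] to each coordinate in turn. We obtain a star $x^1,\dots,x^q$ as in Lemma 3, with $q=d^2+d+1$, in which every coordinate is monotone in $i$.

Consider the $d^2$ disjoint intervals $(\Lambda^{s-1}a_q,\Lambda^sa_q)$ with $1\le s\le d^2$. There are only $d^2-1$ numbers $x^i_m$ with $i\le d+1$ and $m\ge2$, so one interval $(t,\Lambda t)$ contains none of them. Here $a_q\le t$ and $\Lambda t\le a_{d+1}$. Every coordinate of $x^1,\dots,x^{d+1}$ is therefore either *small* (at most $t$) or *large* (at least $\Lambda t$), and the first coordinate is always large.

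Each of the other $d-1$ coordinates changes its status at most once. Thus one of the $d$ consecutive pairs, say $x=x^i$ and $y=x^{i+1}$, has a common set $I$ of large coordinates. A nondecreasing coordinate is at most $a_q$, and so is small. Hence $\Lambda t\le y_m\le x_m$ for all $m\in I$.

Let $u_m=x_m-\Lambda t$ on $I$, and $u_m=0$ elsewhere. Then $|x_m-y_m|\le u_m$ on $I$, and $|x_m-y_m|\le t$ outside $I$. By monotonicity and by (6) scaled by $t$,
$$D(x-y)\le D(u+t\mathbf 1_{I^c})\le D(u+\Lambda t\mathbf 1_I)\le D(x).$$
This contradicts the definition of a star. ∎

**Corollary 2.** *A monotone quasi-norm in the plane is meaningful if and only if $D(1,t)-D(1,0)=O(t)$ and $D(t,1)-D(0,1)=O(t)$ as $t\downarrow0$.*

*Proof.* For $I=\{1\}$, condition (6) says that $D(1,t)\le(1+\Lambda t)D(1,0)$ for all $t>0$. For $t$ bounded away from 0, this holds automatically when $\Lambda$ is large. The case $I=\{2\}$ is symmetric, and $I=\{1,2\}$ is trivial. ∎

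The failure of $L_f$ is thus due to the cusps of its unit sphere. Convexity is not needed for a distance to be meaningful, and neither is the Lipschitz condition of [12]. For example,
$$D(a,b)=\max\Big\{|a|,\ |b|,\ \sup_{n\ge1}\min\big((1+2^{-n})|a|,\ 2^n|b|\big)\Big\}$$
satisfies Corollary 2, although $D(1,t)$ has slope $2^n$ on some interval for every $n$.

Without homogeneity the answer is different: a mild cusp can be tolerated.

**Theorem 7.** *Let $\varphi$ be a profile whose local norm parameter $k(t)$ is monotone near 0 and has a positive limit there. Then $D_\varphi$ is meaningful if and only if*
$$1-k(t)=O\big((\ln(1/t))^{-\beta}\big)\ \text{ as }t\downarrow0,\quad\text{for some }\beta>0. \tag{7}$$
*Condition (7) is sufficient for every profile, without the monotonicity assumption.*

*Proof.* Assume (7), with $\beta<1$. Apply Lemma 4 with $\kappa=1/2$ and a small $\rho<1$. Put $U=\ln(1/a_n)\ge\ln(1/\rho)$, so that $v_i\le U$. If $\rho$ is small enough, then $U^{-\beta/2}\le1/2$ and the integral in (4) is at most
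$$C\int_{U-v_i}^Uw^{-\beta}\,dw\le\frac{C}{1-\beta}\,U^{-\beta}v_i\le U^{-\beta/2}v_i .$$
Iterating (4) gives
$$(n-i)\ln2\le v_i\le2\ln(2d)+U^{1-(i-1)\beta/2}.$$
The last term is at most 1 when $i\ge1+2/\beta$. Hence $n$ is bounded in terms of $d$ and $\beta$, and $H(D_\varphi)<\infty$.

Now assume that (7) fails, and let $k\ge\kappa>0$ near 0. Fix $n$ and put $\beta=1/(2n)$. There are arbitrarily small $s$ such that
$$1-k(t)\ge U^{-\beta}\ \text{ on }[s,\sqrt s],\qquad\text{where }U=\ln(1/s).$$
Indeed, if $1-k$ is nondecreasing near 0, it suffices to have this inequality at $t=s$. If $1-k$ is nonincreasing, it is bounded below near 0 by a positive constant.

For $1\le i\le n$, define
$$v_i=\tfrac12U^{1-2\beta(i-1)},\qquad a_i=se^{v_i},\qquad b_i=4^{i-n}s,\qquad x^i=(a_i,b_i,0,\dots,0).$$
Then $b_i\le s\le a_i\le\sqrt s$. Let $i<j$, and compare $D_\varphi(x^i-x^j)$ with $D_\varphi(x^i)$ as $s\to0$. The second coordinate gains
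$$\varphi(b_j-b_i)-\varphi(b_i)\ge\tfrac12b_j\varphi'(s)\ge4^{-n}\kappa\,\varphi(s).$$
By (3), and since $v_i\ge U^{2\beta}v_j$, the first coordinate loses
$$\varphi(a_i)-\varphi(a_i-a_j)\le a_j\psi(a_i)\le\varphi(s)\,e^{v_j-U^{-\beta}v_i}=o(\varphi(s)).$$
Finally, for small $s$,
$$D_\varphi(x^i)\ge(a_i/a_j)^\kappa\varphi(a_j)\ge2\varphi(a_j)\ge D_\varphi(x^j).$$
The points therefore form arbitrarily small stars of size $n$, and $H(D_\varphi)=\infty$. Corollary 1 completes the proof. ∎

For example, a profile equal to $t\exp((\ln(1/t))^{\theta})$ near 0 is meaningful for every $0<\theta<1$, despite its infinite slope. A profile equal to $t^{1-1/\ln\ln(1/t)}$ near 0 is not meaningful, although its norm parameter tends to 1. Replacing $t^f$ by $(t+\epsilon)^f-\epsilon^f$, for any fixed $\epsilon>0$, makes a fractional metric meaningful.

## 5 Conclusions and Summary

We have studied meaningfulness through the agreement between the class of a query and the classes of its neighbors. By this measure, the worst case limiting accuracy of $L_k$ is 1 for $k\ge1$ and 0 for $k<1$, in every dimension $d\ge2$. Among monotone quasi-norms, the deciding property is a bounded exchange rate between exact matches and other attributes.

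The bad distributions are singular, and Theorem 5 shows that large stars require a very wide range of scales. Our results therefore do not contradict the experiments of [1]. They show that greater contrast can come at the price of every distribution-free guarantee of accuracy, and that smoothing the metric near zero restores those guarantees. For distances outside the two classes of Section 4, Corollary 1 still applies, but we do not have an explicit test for a finite hub number.

## Appendix

**Proof of Theorem 1.** Choose $\rho$ so that stars in $(-\rho,\rho)^d$ have at most $H=H(D)$ points. Choose $r_0>0$ so that $D(z)<r_0$ implies $\|z\|_\infty<\rho$. A *ball* will mean a compact set $B(x,r)=\{y:D(x-y)\le r\}$ with $0\le r<r_0$.

Given finitely many balls, scan them in order of decreasing radius. Keep a ball if its center lies in no ball already kept. The kept balls cover all the centers, and any two of them satisfy $D(x_i-x_j)>\max(r_i,r_j)$. If several kept balls contain a point $y$, the vectors $x_i-y$ form a star. Hence no point lies in more than $H$ kept balls.

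For a Borel function $0\le g\le1$, let $Mg(x)$ be the supremum of the $\mu$-averages of $g$ over balls of positive mass centered at $x$. We claim that
$$\mu\{Mg>\lambda\}\le H\|g\|_{L^1(\mu)}/\lambda. \tag{8}$$
Write $B^\delta$ for the closed $\delta$-neighborhood of $B$ in the sup norm. Let $A_\delta$ be the set of $x$ with $\|x\|_\infty\le1/\delta$ which are centers of a ball $B$ satisfying $\int_Bg\,d\mu>\lambda\mu(B^\delta)$. These sets increase to $\{Mg>\lambda\}$ as $\delta\downarrow0$. Take a finite $\delta$-net of $A_\delta$, and apply the selection above to the corresponding balls. The $\delta$-neighborhoods of the kept balls cover $A_\delta$, so its outer measure is at most $H\|g\|_1/\lambda$. This proves (8).

Now condition on $X=x$, and on the distance $r$ and tie-breaking variable $v$ of the $(l+1)$st neighbor. Taken in random order, the first $l$ neighbors are independent, with law proportional to
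$$(1-v)\,\mu|_{\{y:\,D(x-y)<r\}}+v\,\mu|_{\{y:\,D(x-y)\le r\}} .$$
If $r<r_0$, the mean of $g$ under this law is at most $Mg(x)$. Moreover, $r\to0$ in probability, because $X$ lies in the support of $\mu$ and $l=o(N)$. By (8),
$$\limsup_N E\Big[\frac1l\sum_{i\le l}g(X_{(i)})\Big]\le\inf_{\lambda>0}\Big(\lambda+\frac{H\|g\|_1}\lambda\Big)=2\sqrt{H\|g\|_1}.$$

The theorem holds for every uniformly continuous $\eta':\mathbb R^d\to[0,1]$, since $r\to0$. For general $\eta$, put $g=|\eta-\eta'|$. The upper limit in the theorem is then at most $\|g\|_1+2\sqrt{H\|g\|_1}$, which can be made arbitrarily small. ∎

**Proof of Theorem 4.** We generate $X$ digit by digit. Digit $j$ uses a number $\epsilon_j$, a star $S_j\subset\mathbb Z^d$ of size $M_j$, and an integer $Q_j$, all chosen below. Put $P_j=Q_j^d+1$ and
$$\Gamma_j=\Big\{v\in\mathbb Z^d:\ \sum_{m=1}^dQ_j^{m-1}v_m\equiv0\pmod{P_j}\Big\}.$$
Every nonzero $v\in\Gamma_j$ has $\|v\|_\infty\ge Q_j$. Otherwise the sum would have absolute value less than $P_j$, so it would vanish, and repeated reduction modulo $Q_j$ would give $v=0$.

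Let $\lambda_j$ be uniform on $\Gamma_j\cap\{0,\dots,P_j-1\}^d$. Let $\sigma_j$ equal 0 with probability $\epsilon_j$, and be uniform on $S_j$ otherwise. Take all these variables independent, and put
$$\xi_j=(\lambda_j+\sigma_j)\bmod P_j,\qquad X=\sum_{j\ge1}\frac{\xi_j}{P_1\cdots P_j}.$$
Since $Q_j$ is invertible modulo $P_j$, any $d-1$ coordinates of $\lambda_j$ are independent and uniform. The same is then true of $\xi_j$ and of $X$. The first $j$ digits specify a *cube of level $j$*.

We choose the parameters in order, starting from $\epsilon_1=1/2$. Let $m^+$ and $m^-$ be the largest and smallest positive masses of cubes of level $j-1$.

- Take $M_j\ge\epsilon_j^{-2}m^+/m^-$ and $\epsilon_{j+1}=1/(2M_j)$. This ensures that $\sum_{i>j}\epsilon_i\le1/M_j$.
- Obtain $S_j$ from Lemma 2. Dilate it by an integer so large that $D_f(x-y+e)>D_f(x+e')$ for all distinct $x,y\in S_j$ and all $e,e'\in[-1,1]^d$.
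- Take $Q_j\ge j$ so large that $Q_j>4(1+\|x\|_\infty)$ and $(Q_j/2)^f>D_f(x+e')$ for all such $x$ and $e'$.

Then $\xi_j$ determines $\sigma_j$. Let $\chi(X)$ be the parity of the almost surely finite number of indices $j$ with $\sigma_j=0$.

With probability tending to 1 as $j\to\infty$, the query has $\sigma_i\ne0$ for all $i\ge j$, and all coordinates of $\lambda_j$ lie in $[Q_j,P_j-Q_j]$. Let $T$ be the level $j$ cube of such a query, and let $T'$ be the sibling cube with digit $\lambda_j$. By the choice of $S_j$ and $Q_j$, every point of $T'$ is strictly closer to the query than every point of the support outside $T\cup T'$.

If the parent cube has mass $m$, then
$$\mu(T')=m\epsilon_jP_j^{1-d}\ge\alpha_j:=m^-\epsilon_jP_j^{1-d}.$$
Thus all records of rank less than $\alpha_j$ lie in $T\cup T'$. The part of $T\cup T'$ with the query's label has mass at most
$$\mu(T)+\mu(T')/M_j\le2mP_j^{1-d}/M_j\le2\epsilon_j\alpha_j .$$
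It follows that $p(\alpha_j)\to0$. Finally,
$$E[Acc_{N,1}]\le(1-\alpha_j)^N+N\alpha_j\,p(\alpha_j).$$
Choose $N_j$ so that $N_j\alpha_j\to\infty$ and $N_j\alpha_j\,p(\alpha_j)\to0$. Along this sequence the accuracy tends to 0. ∎
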